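\documentclass[11pt]{article}
\usepackage{fullpage,hyperref,amsmath,amssymb,amsfonts,amsthm}
\usepackage{algpseudocode}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\per}{\mathrm{per}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\begin{document}
\title{Hardness of the Permanent for Every Block Factorization Pattern\\ of Large Treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study permanents of $N\times N$ matrices given as products of $2\times2$ blocks in prescribed positions. The positions form an architecture, that is, the layout of a linear optical circuit. If the circuit has treewidth $k$, tensor network contraction computes the permanent at cost $N^{O(k)}$ times a polynomial in the number of blocks. We prove a converse for every architecture. For any real matrix $M$ of order at most $\kappa(k/\log N)^{\delta}$, where $\kappa,\delta>0$ are absolute constants, real orthogonal blocks can be chosen so that the permanent of the product is a known nonzero multiple of $\per(M)$. Assume that deciding whether a permanent of order $m$ is nonzero requires nondeterministic circuits of size $2^{m^{\Omega(1)}}$. Then, for any family of architectures of polynomial size, the permanent and boson sampling with multiplicative error have quasi-polynomial circuits if and only if the treewidth is polylogarithmic. We also show that boson sampling with multiplicative error is hard in the worst case with only three layers of beam splitters, unless the polynomial hierarchy collapses. This settles the depth left open by Brod. The main step is a theorem on random swaps: if each gate exchanges its two inputs with probability one half, the graph recording which inputs meet is likely to have treewidth $\Omega((k/\log N)^{1/3})-1$.
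\end{abstract}

\section{Introduction}

The permanent of a matrix $A\in M_{N\times N}(\C)$ is the number
\begin{equation}
\per(A)=\sum_{\pi\in S_N}\prod_{i=1}^N A_{i,\pi(i)}.
\end{equation}
Its computation is \#P-hard \cite{Valiant79}, and the exact algorithms for general matrices, from that of Ryser \cite{Ryser63} to the recent one of Curticapean \cite{Curticapean26}, take exponential time. Temme and Wocjan \cite{TW12} discovered that multiplicative structure can make the problem easy. For a product of $L$ block diagonal matrices with blocks of size at most $2$, they computed the permanent in time $O(N2^{3L^2})$ by treating the blocks as the gates of an optical circuit.

This raises the question of which patterns of blocks make the permanent easy. In physical terms, it asks which layouts of beam splitters can be simulated classically. In this article we consider all patterns, with any number of layers and with blocks on arbitrary pairs of indices. We call such a pattern an \emph{architecture}.

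We first recall the known algorithms. Cifuentes and Parrilo \cite{CP16} compute the permanent in time exponential in the treewidth of the graph of nonzero entries, which lowers the exponent $3L^2$ above to $O(L)$. Oh, Lim, Fefferman and Jiang \cite{OLFJ22} turned this into a sampling algorithm. Anwar \cite{Anwar26} recently gave a polynomial time algorithm for matrices of bounded rank-width. For a general architecture, the method of Markov and Shi \cite{MS08} has a cost governed by the treewidth of the circuit itself.

Hardness has been proved for particular architectures. Aaronson and Arkhipov \cite{AA13} showed that exact boson sampling with universal interferometers is hard unless the polynomial hierarchy collapses. Grier and Schaeffer \cite{GS18} proved that the permanent of orthogonal matrices is \#P-hard. Go, Oh and Jeong \cite{GOJ24} obtained average-case results for a specific shallow layout. Brod \cite{Brod15}, building on work of Terhal and DiVincenzo for qubits \cite{TD04}, proved that exact sampling is hard with four layers of beam splitters and easy with two. He left the case of three layers open.

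Converses to treewidth algorithms are known for constraint satisfaction \cite{Grohe07} and for graphical models \cite{CSH08}. They find a grid minor, place suitable constraints on it, and erase the rest of the graph. Neither of the last two steps is available here. A beam splitter cannot copy a value, it acts in a prescribed direction of time, and it cannot erase a wire. Photons that leave the grid may return to it somewhere else. We show that the converse holds nevertheless.

\bigskip
\noindent{\bf Main result:}
There are constants $\kappa,\delta>0$ with the following property. Take any architecture with $N$ modes and treewidth $k$, and any real matrix $M$ of order $m\le\kappa(k/\log N)^\delta$. Then one can choose real orthogonal blocks whose product $A$ satisfies $\per(A)=\gamma\,\per(M)$, with an explicit $\gamma\ne0$. If $M$ has entries in $\{-1,0,1\}$, a fixed finite set of blocks suffices, and the choice can be made in expected polynomial time.

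\bigskip
Thus no architecture has a special structure that makes it much easier than its treewidth suggests. Under a hardness hypothesis for the general permanent, stated in Section~\ref{sec:main}, a family of architectures of polynomial size has quasi-polynomial circuits exactly when its treewidth is polylogarithmic (Corollary~\ref{cor:class}). Three layers on the hexagonal lattice are already hard unless the polynomial hierarchy collapses (Corollary~\ref{cor:three}). For blocks on adjacent indices, the setting of \cite{TW12}, we reach $m=\Omega(k)$ if complex blocks are allowed (Theorem~\ref{thm:line}). All our hardness statements concern the worst case. Those on sampling concern multiplicative error, and we make no claim about error in total variation distance.

The proof has two parts. In Section~\ref{sec:routing} we set each gate at random to the identity or the swap. Each input then follows a path through the circuit, and we show that the intersection graph of these paths retains a polynomial share of the treewidth. We can switch on any subgraph of this intersection graph without creating unwanted connections. In Section~\ref{sec:encoding} we show that a suitable planar subgraph computes an arbitrary permanent, whatever the order in time of its gates may be. Intersection graphs of this kind appear in the study of swap networks \cite{OHRW19}, where their width is bounded from above in terms of the circuit. We need a bound in the opposite direction.

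\section{Architectures and their graphs}

\subsection{The permanent as a sum over photon numbers}

Throughout, $N\ge2$ and logarithms are to base $2$.

\begin{definition}
An \emph{architecture} $\cA$ consists of $N$ \emph{modes} and a sequence of $S$ pairs of distinct modes, called \emph{gates}. A \emph{setting} assigns a $2\times2$ block to each gate. It defines the matrix $A=F_1F_2\cdots F_S$, where $F_\tau$ is the identity matrix with the block of gate $\tau$ inserted in the rows and columns of its two modes. The architecture has \emph{depth} at most $L$ if its sequence splits into $L$ consecutive layers of disjoint pairs.

The \emph{circuit graph} $G$ has a vertex for each gate, and an input vertex and an output vertex for each mode. Each mode contributes a directed path from its input, through its gates in order, to its output. The edges are called \emph{wires}. The \emph{treewidth} $k$ of $\cA$ is that of $G$, with directions ignored.
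\end{definition}

Blocks of size $1$ need no separate treatment, since they can be absorbed into gates or factored out of the permanent.

Following \cite{TW12}, let $\Phi_A$ be the substitution $X_i\mapsto\sum_jA_{ij}X_j$ on polynomials in $N$ variables. We use the orthonormal basis $\ket{n}=\prod_iX_i^{n_i}/\sqrt{n_i!}$, and write $\ket{\hat1}$ for $X_1\cdots X_N$. Then $\per(A)=\bra{\hat1}\Phi_{F_S}\cdots\Phi_{F_1}\ket{\hat1}$. Expanding the product gives
\begin{equation}\label{eq:sum}
\per(A)=\sum\ \prod_{\tau=1}^S\bra{n_3,n_4}\Phi_{F_\tau}\ket{n_1,n_2}.
\end{equation}
The sum runs over all assignments of photon numbers to the wires in which every wire at an input or an output carries one photon. In the factor of gate $\tau$, the numbers $n_1,n_2$ belong to its incoming wires and $n_3,n_4$ to its outgoing wires. This factor vanishes unless $n_1+n_2=n_3+n_4$.

For unitary blocks, $p(n)=|\bra{n}\Phi_A\ket{\hat1}|^2$ is the boson sampling distribution with one photon in each input mode. In particular $p(\hat1)=|\per(A)|^2$. A \emph{sampler} is a classical randomized algorithm, or a Boolean circuit with random bits, that outputs each $n$ with probability between $p(n)/2$ and $2p(n)$.

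The following upper bound is a routine application of \cite{MS08}.

\begin{lemma}\label{lem:upper}
For any setting, $\per(A)$ can be computed with $N^{O(k)}S^{O(1)}$ arithmetic operations. If the blocks come from a fixed finite set of real orthogonal matrices with algebraic entries, then the same bound holds for the number of bit operations, and there is a sampler with this running time.
\end{lemma}

\begin{proof}
No wire carries more than $N$ photons. Hence (\ref{eq:sum}) is a tensor network of degree at most $4$, treewidth $k$ and bond dimension $N+1$, which can be contracted at the stated cost \cite{MS08}. A marginal of $p$ is the value of two copies of this network joined at the outputs. The resulting graph has treewidth at most $2k+1$, so we can sample one mode after another. In the basis of plain monomials, all numbers lie in a fixed number field and have polynomial bit length. Nonzero probabilities are therefore at least $2^{-(NS)^{O(1)}}$, and polynomially many random bits suffice.
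\end{proof}

\subsection{Routings and contact graphs}

\begin{definition}
A \emph{routing} is a string $\omega\in\{0,1\}^S$. Place token $i$ on mode $i$, for each $i$, and run through the gates in order. At gate $\tau$ the tokens on its two modes \emph{meet}, and they exchange places if $\omega_\tau=1$. The directed path of a token in $G$ is its \emph{track}. The \emph{contact graph} $C_\omega$ is the simple graph on the tokens in which two tokens are adjacent if they meet.
\end{definition}

The choice of $\omega$ matters. If all gates act on adjacent modes and $\omega=0$, then $C_\omega$ is a subgraph of a path, however large $k$ may be.

For disjoint sets $R,B$ of modes, let $\lambda(R,B)$ be the least number of wires whose removal disconnects the inputs of $R$ from the inputs of $B$, with directions ignored. The treewidth can be detected by these cuts alone.

\begin{lemma}\label{lem:linked}
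There is a set $T$ of at least $k/2$ modes such that, for all disjoint $R,B$,
\[
\lambda(R,B)\ge\tfrac13\min\{|R\cap T|,|B\cap T|\}.
\]
\end{lemma}

\begin{proof}
A graph of treewidth $k$ has a set $W$ of $k+1$ vertices such that any two subsets of $W$ of equal size $h$ are joined by $h$ vertex-disjoint paths \cite{Reed97,HW17}. List the vertices of $G$ with the inputs first, then the gates in order, then the outputs. Take an initial segment containing exactly $h=\lfloor(k+1)/2\rfloor$ vertices of $W$, and join these to $h$ other vertices of $W$ by disjoint paths. On each path choose a wire that leaves the segment. Each mode has at most one such wire, so the chosen wires lie on $h$ different modes. Let $T$ be the set of these modes.

From the input of each mode in $T$, walk along the mode to the chosen wire and then along its path to the end in the segment. These walks end at different vertices of $W$, and every wire lies on at most two of them. Consider a cut with $\lambda$ wires that separates the inputs of $R$ from those of $B$. At most $2\lambda$ walks cross it. Each side thus contains at least $\min\{|R\cap T|,|B\cap T|\}-2\lambda$ vertices of $W$. By the choice of $W$, this number is at most $\lambda$.
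\end{proof}

\section{Treewidth of the contact graph of a random routing}\label{sec:routing}

In this section $\omega$ is uniformly random. We prove the following statement.

\begin{theorem}\label{thm:routing}
There is a constant $\kappa_1>0$ such that, for every architecture, $C_\omega$ has treewidth at least $\lfloor\kappa_1(k/\log N)^{1/3}\rfloor$ with probability at least $1/2$.
\end{theorem}

A \emph{separation} of $C_\omega$ is a partition of the tokens into a red set $R$, a gray set $Y$ and a blue set $B$ such that no red token meets a blue one. Fix an integer $t\ge1$. We will show that, with probability at least $1/2$, all separations with $|Y|\le t$ satisfy $\lambda(R,B)=O(t^3\log N)$. The reason is that a few randomly moving gray tokens cannot keep red and blue apart along a wide boundary. The difficulty is that the colors may be chosen after $\omega$ is known, and there are too many colorings for a union bound.

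We use one elementary estimate repeatedly. Consider a sequence of trials, possibly of random length, each of which succeeds with conditional probability at least $\rho$ given the earlier ones. Then
\begin{equation}\label{eq:trials}
\Pr[\text{there are at least $q$ trials, with at most $a$ successes among the first $q$}]\le2^ae^{-\rho q/2}.
\end{equation}
To see this, extend the sequence by certain successes and apply Markov's inequality to $2^{-Z}$, where $Z$ counts the successes among the first $q$ trials.

\subsection{Clusters and marked gates}

Time $\tau$ is the moment just after gate $\tau$. The \emph{clusters} at time $\tau$ are the components of the graph on the modes whose edges are the first $\tau$ gates. A gate is \emph{merging} if it joins two different clusters. It is \emph{marked} if it is merging, or if the next gate on one of its modes is merging. These notions do not depend on $\omega$.

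\begin{lemma}\label{lem:marked}
Let $\ell=11\lceil20\log N\rceil$. With probability at least $3/4$, no track contains more than $\ell$ marked gates.
\end{lemma}

\begin{proof}
Put $q=\lceil20\log N\rceil$. Follow a track backward from a fixed output. At each gate it continues along a uniformly random incoming wire. The size of its cluster never increases, and at a merging gate it drops by at least half with probability at least $1/2$. This can happen at most $\log N$ times. By (\ref{eq:trials}), the track contains $q$ or more merging gates with probability at most $Ne^{-q/4}$.

Now follow a track forward from a fixed input. Whenever it visits a gate with an outgoing wire into a merging gate, its next gate is merging with probability at least $1/2$. By (\ref{eq:trials}), the probability of $10q$ such visits and fewer than $q$ merging gates is at most $2^qe^{-10q/4}$. Finally, $N(Ne^{-q/4}+2^qe^{-10q/4})<1/4$.
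\end{proof}

\subsection{The coloring process and its phases}

Fix a set $Y$ of at most $t$ tokens and an \emph{advice string} $\sigma\in\{\text{red},\text{blue}\}^{t\ell}$. A mode is \emph{active} at time $\tau$ if its cluster contains one of the modes on which the tokens of $Y$ started. A gate is \emph{internal}, an \emph{entry}, or \emph{idle} if two, one, or none of its modes are active just before it. Every entry is merging, and it activates one whole cluster.

The \emph{coloring process} keeps track of the colors of the tokens on active modes. At time $0$ these are the tokens of $Y$, which are gray. Tokens move according to $\omega$. At an entry, all tokens of the new cluster receive the same color. This is the color of the token arriving on the active mode, unless that token is gray, in which case it is the next unused symbol of $\sigma$. An \emph{alarm} occurs at a gate if a red token meets a blue one there, or if the gate is marked and a gray token arrives at it. The process halts when red meets blue, and it also halts at alarm number $t\ell+1$.

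\begin{lemma}\label{lem:advice}
Suppose that $\omega$ satisfies the conclusion of Lemma~\ref{lem:marked}, and let $(R,Y,B)$ be a separation of $C_\omega$ with $|Y|\le t$. Then for some $\sigma$ the coloring process runs through all the gates and assigns the colors of this separation.
\end{lemma}

\begin{proof}
The tokens in a cluster are connected by the meetings that have already taken place. An inactive cluster has no gray token, so all its tokens have the same color. At an entry, this color equals that of the arriving token unless the latter is gray. Red never meets blue, and gray tokens arrive at marked gates at most $t\ell$ times. Hence $\sigma$ can supply the missing colors.
\end{proof}

We divide the process into \emph{phases}. Suppose that a phase starts at time $\tau_0<S$, and condition on $\omega_1,\ldots,\omega_{\tau_0}$. We define a \emph{reference process}, which starts from the current colors, uses the same remaining bits of $\omega$, and never halts. At an internal gate it moves the tokens according to $\omega$, regardless of their colors. At an entry it removes the token arriving on the active mode and parks it on a new site. It then fills that mode, and all modes of the new cluster, with tokens of the \emph{forecast} color. The forecast is whichever of red and blue is the more probable color of the parked token, with ties broken by a fixed rule. The forecasts are defined in order of time and are not random.

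Alarms in the reference process are defined as before. A \emph{surprise} occurs at an entry if the parked token is red or blue, but differs from the forecast. An \emph{incident} is an alarm or a surprise. The two processes have the same colors on the active modes until the first incident.

The reference process satisfies a familiar property of symmetric exclusion processes \cite{Liggett85}. Fix a color, and let $Z_i$ indicate that the token on site $i$ has this color, where a site is an active mode or a parking site. Then at all times
\begin{equation}\label{eq:neg}
\E[Z_iZ_j]\le\E[Z_i]\,\E[Z_j]\qquad(i\ne j).
\end{equation}
Indeed, this holds initially and is preserved by parking and by inserting tokens of a fixed color. Consider a random exchange of sites $i$ and $i'$. For $j\notin\{i,i'\}$, it replaces the inequalities for $(i,j)$ and $(i',j)$ by their average. For the pair $(i,i')$, it preserves the left side and does not decrease the right side.

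Let $I(\tau)$ be the probability that the reference process has an incident at one of the gates $\tau_0+1,\ldots,\tau$. Let $\alpha(\tau)$ be the probability that its first incident occurs at one of these gates and is an alarm. Put $\varepsilon=1/100$.

\begin{lemma}\label{lem:incidents}
If $\alpha(\tau)<\varepsilon$, then $I(\tau)<2\varepsilon$.
\end{lemma}

\begin{proof}
Let $w_\nu$ be the probability of a surprise at gate $\nu$, and put $\mu(\nu)=w_{\tau_0+1}+\cdots+w_\nu$. We claim that
\begin{equation}\label{eq:three}
w_\nu\le I(\nu-1),\qquad I(\nu)\le\alpha(\nu)+\mu(\nu)^2,\qquad I(\nu)\ge\frac{\mu(\nu)-\mu(\nu)^2}{2}.
\end{equation}

Suppose that $w_\nu>0$. Then $\nu$ is an entry, and $w_\nu=\min\{r,b\}$, where $r$ and $b$ are the probabilities that the parked token is red and blue. Its color is random, so the previous gate $\nu'$ on its mode is an internal gate with $\nu'>\tau_0$. This gate is marked. Each of the two tokens leaving $\nu'$ is red with probability $r$ and blue with probability $b$. If there is no alarm at $\nu'$, they are both red or both blue. By (\ref{eq:neg}), an alarm at $\nu'$ thus has probability at least $1-r^2-b^2\ge w_\nu$. This is the first claim.

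If the first incident is a surprise at $\nu$, then both tokens leaving $\nu'$ have the color opposite to the forecast. By (\ref{eq:neg}) this has probability at most $w_\nu^2$. Summing gives the second claim.

For the third, consider the entries up to $\nu$ with a given forecast, and let $\mu'$ be their contribution to $\mu(\nu)$. For one of the two forecasts, $\mu'\ge\mu(\nu)/2$. Surprises at two of these entries are negatively correlated, by (\ref{eq:neg}) for their parking sites. Inclusion and exclusion gives $I(\nu)\ge\mu'-\mu'^2/2$, and the third claim follows.

We now show by induction that $\mu(\nu)\le4\varepsilon$ for $\nu\le\tau$. If this holds for $\nu-1$, the first two inequalities in (\ref{eq:three}) give $\mu(\nu)\le5\varepsilon+16\varepsilon^2<1/6$. The last two then give
\[
\tfrac14\mu(\nu)\le\tfrac12\mu(\nu)-\tfrac32\mu(\nu)^2\le\varepsilon.
\]
This completes the induction. Hence $I(\tau)\le\varepsilon+16\varepsilon^2<2\varepsilon$.
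\end{proof}

The \emph{deadline} of the phase is the first $\tau$ with $\alpha(\tau)\ge\varepsilon$, or $S$ if there is none. The phase ends with the gate of the first incident or with the deadline, whichever comes first. The next phase starts at that time from the colors of the coloring process, unless that process has halted or no gates remain.

\begin{lemma}\label{lem:phases}
For fixed $Y$ and $\sigma$, the probability of more than $q$ phases is at most $2^{t\ell}e^{-\varepsilon q/2}$.
\end{lemma}

\begin{proof}
Call a phase successful if it ends with an alarm or with gate $S$. If $\alpha(S)\ge\varepsilon$, it ends with an alarm with probability at least $\varepsilon$. Otherwise it has no incident with probability at least $1-2\varepsilon$, by Lemma~\ref{lem:incidents}, and then it ends with gate $S$. If phase $q+1$ begins, at most $t\ell$ of the first $q$ phases were successful. Apply (\ref{eq:trials}).
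\end{proof}

\subsection{The cost of a phase}

We next show that each phase contributes only $O(t^2)$ wires to a cut between red and blue. The following estimate is in the spirit of the Lov\'asz--Simonovits curve \cite{LS90} and of Chazelle's energy bounds for averaging systems \cite{Chazelle11}.

\begin{lemma}\label{lem:average}
Start with a list of nonnegative numbers whose sum is at most $t$. Perform finitely many steps, each of which appends a zero, replaces an entry by zero, or replaces two entries by their mean. Say that a step \emph{straddles} $\theta$ if it averages two entries $v\le\theta<u$. Then some $\theta\in[1/10,1/5]$ is straddled by at most $200t^2$ steps.
\end{lemma}

\begin{proof}
Let $n(x)$ be the number of entries greater than $x$. Put $q=10t$, and write $y_+=\max\{y,0\}$. Consider the potential
\[
\Psi=\int_0^\infty\sum_{i=1}^{n(x)}(q+1-i)_+\,dx.
\]
Initially $\Psi\le qt=10t^2$. Steps of the first two kinds do not increase $\Psi$.

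Suppose that $v<u$ are replaced by their mean $z$. Then $n(x)$ falls by one on $[z,u)$ and rises by one on $[v,z)$. Pair each $x\in[z,u)$ with $x'=x-(z-v)$. In terms of the old function $n$, the integrand loses $(q+1-n(x))_+$ at $x$ and gains $(q-n(x'))_+\le(q-n(x))_+$ at $x'$. The net loss is nonnegative. It is at least $1$ when $x\ge1/10$, because then $n(x)\le q$. Hence $\Psi$ falls by at least half the length of $[v,u)\cap[1/10,1/5]$. The integral over $\theta\in[1/10,1/5]$ of the number of straddling steps is therefore at most $20t^2$.
\end{proof}

\begin{lemma}\label{lem:cost}
In the situation of Lemma~\ref{lem:advice}, suppose that the coloring process has at most $q$ phases. Then $\lambda(R,B)\le q(800t^2+2)$.
\end{lemma}

\begin{proof}
A \emph{schedule} labels every mode red or blue and may change labels between gates. It must give equal labels to the two modes of each gate when that gate acts. Its cost is the total number of changes. Give each gate the label of its modes, each input its initial label, and each output its final label. This defines a cut of $G$ whose size is at most the cost.

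Let $x_\tau$ label each mode by the color, in the given separation, of its token at time $\tau$, with gray read as blue. It suffices to show that, for a phase from $\tau_0$ to $\tau_1$, some schedule leads from $x_{\tau_0}$ to $x_{\tau_1}$ at cost at most $800t^2+2$.

Consider the gates $\tau$ with $\tau_0<\tau<\tau_1$. The actual run has no incident at these gates. They precede the deadline, so $I(\tau)<2\varepsilon$ by Lemma~\ref{lem:incidents}. For an active mode, let $r$ and $f$ be the probabilities that its token is red and gray in the reference process of the phase. An internal gate replaces both quantities by their means over its two modes. The values $f$ thus evolve as in Lemma~\ref{lem:average}, and we take $\theta$ from that lemma.

Define labels $y_\tau$ for $\tau_0\le\tau<\tau_1$ as follows. An active mode is red if $f\le\theta$ and $r>1/2$, and blue otherwise. An inactive mode has its label in $x_\tau$. Then $y_{\tau_0}=x_{\tau_0}$. We change from $y_{\tau-1}$ to $y_\tau$ just before gate $\tau$, and check the three types of gates.
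\begin{enumerate}
\item At an idle gate the two labels are equal and nothing changes.
\item At an entry, the arriving token has the forecast color with probability greater than $1-2\varepsilon$. Its mode therefore has the forecast as its label, both before and after the gate. The actual run has no incident here, so the forecast is also the color of the new cluster in the separation. Again the two labels are equal and nothing changes.
\item At an internal gate the two labels in $y_\tau$ are equal, because the two modes have the same $r$ and $f$. If both incoming values $f_1,f_2$ exceed $\theta$, nothing changes. Suppose that both are at most $\theta$. If the incoming labels differed, say $r_1>1/2\ge r_2$, then by (\ref{eq:neg}) exactly one incoming token would be red with probability at least $r_1+r_2-2r_1r_2\ge1/2$. Red would meet blue with probability at least $1/2-2\theta\ge1/10$, contrary to $I(\tau)<2\varepsilon$. So the incoming labels agree, and averaging preserves them.
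\end{enumerate}
Labels thus change only at gates that straddle $\theta$, and these cost at most $400t^2$ in total.

The Hamming distance between $y_\tau$ and $x_\tau$ is at most the cost paid so far. This is because $x_\tau$ differs from $x_{\tau-1}$ at most by an exchange of two modes with equal labels in $y_\tau$. So another $400t^2$ changes lead from $y_{\tau_1-1}$ to $x_{\tau_1-1}$. At most one change is needed to pass gate $\tau_1$, and at most one more to reach $x_{\tau_1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:routing}]
There are at most $(N+1)^t2^{t\ell}$ pairs $(Y,\sigma)$. By Lemma~\ref{lem:phases} there is $q=O(t\log N)$ such that, with probability at least $3/4$, none of them leads to more than $q$ phases. Combine this with Lemmas~\ref{lem:marked}, \ref{lem:advice} and~\ref{lem:cost}. With probability at least $1/2$, every separation with $|Y|\le t$ satisfies
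\begin{equation}\label{eq:cut}
\lambda(R,B)\le Kt^3\log N,
\end{equation}
where $K$ is an absolute constant.

Take $t=\lfloor\kappa_1(k/\log N)^{1/3}\rfloor$, which we may assume is positive, and take $T$ from Lemma~\ref{lem:linked}. If $C_\omega$ has treewidth less than $t$, it has a separation with $|Y|\le t$ in which neither $R$ nor $B$ contains more than two thirds of $T$ \cite{Reed97,HW17}. Each then contains at least $k/6-t$ elements of $T$. Lemma~\ref{lem:linked} and (\ref{eq:cut}) give $k/6\le t+3Kt^3\log N\le(1+3K)\kappa_1^3k$. This is false for small $\kappa_1$.
\end{proof}

\section{Encoding of a general permanent in a contact graph}\label{sec:encoding}

\subsection{Planar currents and the permanent}

Let $\Gamma$ be a graph with oriented edges. A \emph{current} assigns a value $j_e\in\{-1,0,1\}$ to each edge $e$, so that the net inflow at every vertex is zero. Given weight functions $u_e:\{-1,0,1\}\to\R$, put
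\[
Z(\Gamma,u)=\sum_{j}\prod_eu_e(j_e),
\]
where the sum is over all currents. We express the permanent in this form with a planar graph. A crossing gadget for planar permanents was given in \cite{DKLM10}. We use one suited to vertices of degree three.

Draw $2m$ vertical \emph{lanes}. Let $m$ row strands start at the bottom of the first $m$ lanes, and $m$ column strands at the bottom of the others. Exchange the two groups by $m^2$ crossings of adjacent lanes, so that each row strand crosses each column strand once, coming from the left. Now replace the crossing of row $i$ and column $i'$ by three horizontal \emph{rungs} between its two lanes. From bottom to top, these have the parameters
\[
(a,b)=(M_{ii'}-1,\,0),\qquad(2,1),\qquad(-1,0).
\]
No two rungs share an end.

The graph $\Gamma_m$ has the ends of the rungs as its vertices. Its edges are the rungs, oriented to the right, and the pieces of the lanes between consecutive vertices, oriented upward. It is planar, and all its degrees are $2$ or $3$. A rung has the weights $(u(-1),u(0),u(1))=(b,1,a)$. Put $\beta=1$ on the first $m$ lanes and $\beta=0$ on the others. A lane edge has weight $1$ if $\beta+j\in\{0,1\}$, and weight $0$ otherwise.

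\begin{lemma}\label{lem:ladder}
With these weights, $Z(\Gamma_m,u)=\per(M)$ for every $M\in M_{m\times m}(\R)$.
\end{lemma}

\begin{proof}
Read $\beta+j$ as the number of particles on a lane. At the bottom and at the top, exactly the first $m$ lanes are occupied. A rung acts as the identity when its two lanes are both empty or both occupied. On the states $10$ and $01$ it acts by $\left(\begin{smallmatrix}1&a\\b&1\end{smallmatrix}\right)$, with rows indexing the state below the rung. For $z=M_{ii'}$ we have
\[
\begin{pmatrix}1&z-1\\0&1\end{pmatrix}
\begin{pmatrix}1&2\\1&1\end{pmatrix}
\begin{pmatrix}1&-1\\0&1\end{pmatrix}
=\begin{pmatrix}z&1\\1&0\end{pmatrix}.
\]
Thus at each crossing the particles either stay on their strands, with weight $1$, or a particle jumps from the row strand to an empty column strand, with weight $M_{ii'}$. All particles start on row strands and end on column strands. The possible sets of jumps are exactly the permutations.
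\end{proof}

\subsection{Realization by orthogonal blocks}

We have no control over the order in which a token passes its gates. The following gadget removes the need for such control. A \emph{switch} consists of a cycle $p,v_1,p',v_3,v_2$ and a center $v$ adjacent to $v_1,v_2,v_3$. It contains the paths
\begin{equation}\label{eq:switch}
p\,v_1\,v\,v_2\,v_3\,p',\qquad p\,v_2\,v\,v_1\,p',\qquad p\,v_1\,v\,v_3\,p',\qquad p\,v_2\,v_3\,v\,v_1\,p'.
\end{equation}
So a path from $p$ to $p'$ can traverse either of $v_1vv_2$ and $v_1vv_3$, in either direction.

Let $P_m$ be obtained from $\Gamma_m$ by inserting two switches in series into every edge, each attached at its vertices $p$ and $p'$. Let $P_m'$ be obtained by subdividing every edge of $P_m$ twice. This graph is planar and has maximum degree $3$. It consists of $m^2$ pieces of bounded size, one for each crossing, joined like the vertices of an $m\times m$ grid. Drawing each piece in a square of fixed size exhibits $P_m'$ as a minor of the $K_1m\times K_1m$ grid, for an absolute constant $K_1$. A minor of maximum degree $3$ is also a topological minor. Hence every graph with a $K_1m\times K_1m$ grid minor contains a subdivision of $P_m'$, which can be found efficiently from that minor.

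\begin{lemma}\label{lem:encode}
Suppose that $C_\omega$ contains a subdivision $H$ of $P_m'$. Then for every $M\in M_{m\times m}(\R)$ there is a setting with real orthogonal blocks such that $\per(A)=\gamma\,\per(M)$, with $\gamma\ne0$.

There is a finite set $\cF$ of real orthogonal matrices with algebraic entries, independent of $\cA$ and $m$, that suffices for all $M$ with entries in $\{-1,0,1\}$. For such $M$, the setting and $\gamma$ can be computed from $\cA$, $\omega$, $H$ and $M$ in deterministic polynomial time.
\end{lemma}

\begin{proof}
To \emph{freeze} gate $\tau$ means to give it the identity block if $\omega_\tau=0$ and the swap if $\omega_\tau=1$. The proof has four steps.

\medskip\noindent\emph{1. Isolating the subgraph.}
For each edge of $H$ choose one gate at which its two tokens meet, and call it \emph{live}. Freeze all other gates. Frozen gates only pass photon numbers along the tracks. Let $D$ be the directed graph on the live gates that joins consecutive live gates on each track. Then (\ref{eq:sum}) becomes a sum over photon numbers on the edges of $D$. Every other leg of a live gate leads to an input or an output and carries one photon. We call these legs \emph{external}.

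A token of degree $2$ in $H$ contributes one edge to $D$. A token of degree $3$ contributes a path through its three live gates. Each edge of $P_m$ corresponds to a path of at least three edges in $H$. It follows that $D$, with directions ignored, is a subdivision of $P_m$. A vertex of $P_m$ is represented by the second live gate of its token. Each edge of $P_m$ is subdivided at least once, and the two edges at a subdividing vertex lie on different tracks.

Write the photon number on an edge of $D$ as $1+j$, and regard $j$ as a flow in the direction of time. Conservation of photons says that this flow has zero net inflow at every vertex.

\medskip\noindent\emph{2. Choosing paths.}
Consider an interior gate of a directed traversal of a path in $D$. Call it \emph{forward} if both adjacent edges are traversed in the direction of time, \emph{backward} if both are traversed against it, and a \emph{turn} otherwise.

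A gate has only two incoming and two outgoing legs. At the center of a switch, therefore, at least one of the edges toward $v_2$ and $v_3$ is incoming when the edge toward $v_1$ is outgoing, and vice versa. By (\ref{eq:switch}) we can pass through the switch so that its center is forward, and also so that it is backward. For each oriented edge $e$ of $\Gamma_m$, choose a path $Q_e$ in $D$ that is forward at the center of the first switch of $e$ and backward at the center of the second. There is a turn between these two gates.

Freeze all live gates that lie on none of the paths $Q_e$. An unused edge of $P_m$ has a frozen subdividing vertex, which connects each of its two edges to an external leg. The flow on the unused edges is thus zero, and the newly frozen gates contribute factors of $1$. Each $Q_e$ carries a constant flow $j_e$. Its edges hold $1+j_e$ or $1-j_e$ photons, according to their direction, and both directions occur. Hence $j_e\in\{-1,0,1\}$, and the remaining sum is over the currents of $\Gamma_m$.

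\medskip\noindent\emph{3. Giving a path arbitrary weights.}
Let $c=\cos\vartheta$ and $s=\sin\vartheta$. The block $\left(\begin{smallmatrix}c&s\\-s&c\end{smallmatrix}\right)$ acts by
\begin{equation}\label{eq:expand}
X_1^nX_2\ \longmapsto\ (cX_1+sX_2)^n(-sX_1+cX_2).
\end{equation}
Exchanging the rows or the columns of a block exchanges its incoming or its outgoing legs. Transposing the block transposes $\Phi$. These operations preserve orthogonality. Reading off the amplitudes $\bra{n,1}\Phi\ket{n,1}$ and $\bra{1-j,1+j}\Phi\ket{1,1}$ from (\ref{eq:expand}), we see that an interior gate of $Q_e$ can contribute the following factors, for any $\vartheta$:
\[
\begin{array}{l|ccc}
 & j_e=-1 & j_e=0 & j_e=1\\ \hline
\text{forward} & c & 2c^2-1 & c(3c^2-2)\\
\text{backward} & c(3c^2-2) & 2c^2-1 & c\\
\text{turn} & -\sqrt2\,cs & c^2-s^2 & \sqrt2\,cs
\end{array}
\]
We claim that the product of these factors along $Q_e$ can be made a nonzero multiple of any real triple $(u_-,u_0,u_+)$.

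Reserve one forward gate, one backward gate and one turn. At the other forward and backward gates take $c=1$, which gives $(1,1,1)$. At the other turns take $2\vartheta=\arctan\sqrt2$, which gives $(-1,1,1)/\sqrt3$. We compensate for these by changing the sign of $u_-$ if necessary. Rescale the triple so that $|u_\pm|\le1/4$. At the reserved forward and backward gates choose cosines $c_1,c_2>0$ with
\[
3c_1^2-2=u_+,\qquad3c_2^2-2=-u_-.
\]
Then $c_1^2,c_2^2\in[7/12,3/4]$, so $\rho=(2c_1^2-1)(2c_2^2-1)$ is positive. At the reserved turn choose $\vartheta\in(0,\pi/2)$ with $\cot2\vartheta=c_1c_2u_0/(\sqrt2\,\rho)$. The three gates together contribute
\[
\frac{c_1c_2\sin2\vartheta}{\sqrt2}\,(u_-,u_0,u_+),
\]
which proves the claim.

\medskip\noindent\emph{4. Absorbing the vertices.}
At each gate that represents a vertex of $\Gamma_m$, use the rotation with $(c,s)=(3/5,4/5)$. This gate has an external leg, and its other legs carry at most two photons each. By (\ref{eq:expand}) and the symmetries above, every such amplitude that conserves photons is a nonzero multiple of one of
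\[
c,\quad s,\quad cs,\quad c^2-s^2,\quad c(c^2-2s^2),\quad s(2c^2-s^2).
\]
None of these vanishes. The gate thus contributes a nowhere zero function $J$ of the inflows along its edges.

We show that, on the currents allowed by the lane weights, $J$ is a constant times a product of nowhere zero functions of single edges. This is clear at a vertex of degree $2$. At a vertex of degree $3$, let the first edge be a lane edge. Its inflow is restricted to $\{0,1\}$ or to $\{0,-1\}$, and by symmetry we consider the first case. Normalize so that $J(0,0,0)=1$, and put $g(0)=h(0)=1$ and
\[
g(-1)=J(1,-1,0),\quad h(-1)=J(1,0,-1),\quad g(1)=\frac{J(0,1,-1)}{h(-1)},\quad h(1)=\frac{J(0,-1,1)}{g(-1)}.
\]
Then $J(j_1,j_2,j_3)=g(j_2)h(j_3)$ on all five allowed triples.

Now use Step 3 to give $Q_e$ the weight function $u_e$ of Lemma~\ref{lem:ladder}, divided by the functions assigned to $e$ at its two ends. Zero weights remain zero. We obtain $\per(A)=\gamma\,Z(\Gamma_m,u)=\gamma\,\per(M)$, where $\gamma$ is the product of the nonzero constants collected above.

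If $M$ has entries in $\{-1,0,1\}$, only finitely many triples arise in Step 3, and they are algebraic. We rescale each by a fixed rational number. The blocks then come from a fixed finite set $\cF$ with algebraic entries, and $\gamma$ is a product of $O(S)$ numbers from a fixed finite set of algebraic numbers. All the choices can be made in polynomial time.
\end{proof}

\section{Presentation of the reduction and analysis of its consequences}\label{sec:main}

\subsection{General architectures}

We use the polynomial grid minor theorem of Chekuri and Chuzhoy \cite{CC16} in the following form. There are constants $\kappa_0,\delta_0>0$ such that every graph of treewidth at least $t\ge1$ has a $g\times g$ grid minor with $g\ge\kappa_0t^{\delta_0}$. A randomized polynomial time algorithm finds such a minor with high probability. The reduction is summarized in Table~\ref{alg:reduce}.

\begin{table}[!hbtp]
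\begin{algorithmic}[1]
\Procedure{Encode}{$\cA$, $M$}
\Repeat
\State draw a uniformly random routing $\omega$ and construct $C_\omega$;
\State run the grid minor algorithm on $C_\omega$;
\Until{a verified $K_1m\times K_1m$ grid minor is found;}
\State extract a subdivision $H$ of $P_m'$;
\State choose the live gates and the paths $Q_e$, and freeze all gates off these paths;
\State set the gates on the paths as in Steps 3 and 4 of Lemma~\ref{lem:encode};
\State \Return the setting and $\gamma$;
\EndProcedure
\end{algorithmic}
\caption{Encoding the permanent of an $m\times m$ matrix $M$ in an architecture $\cA$. Lines 2 to 7 depend only on $\cA$ and $m$.}
\label{alg:reduce}
\end{table}

\begin{theorem}\label{thm:main}
There are constants $\kappa,\delta>0$ such that the following holds. Let $\cA$ be an architecture with $N$ modes and treewidth $k$, and let $1\le m\le\kappa(k/\log N)^\delta$. For every $M\in M_{m\times m}(\R)$, there is a setting of $\cA$ with real orthogonal blocks such that
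\[
\per(A)=\gamma\,\per(M),\qquad\gamma\ne0.
\]
If $M$ has entries in $\{-1,0,1\}$, the blocks can be taken from the fixed finite set $\cF$. In this case a randomized algorithm that never errs finds them, together with $\gamma$, in expected time polynomial in $N$ and $S$.
\end{theorem}

\begin{proof}
Take $\delta=\delta_0/3$ and $\kappa$ sufficiently small. By Theorem~\ref{thm:routing} and the grid minor theorem, each round of the loop in Table~\ref{alg:reduce} succeeds with probability bounded away from zero. Lemma~\ref{lem:encode} gives the rest.
\end{proof}

To draw conclusions at the quasi-polynomial scale, we need a quantitative assumption about the general permanent.

\medskip
\noindent{\bf Hypothesis (H).} There is $\eta>0$ such that, for all large $m$, every nondeterministic Boolean circuit accepting exactly the matrices $M\in\{-1,0,1\}^{m\times m}$ with $\per(M)\ne0$ has size at least $2^{m^\eta}$.

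\medskip
A related hypothesis, for uniform algorithms and with a linear exponent, was proposed in \cite{DHKL20}.

\begin{cor}\label{cor:class}
Let $(\cA_n)$ be a sequence of architectures with $n^{O(1)}$ modes and gates, and let $k_n$ be the treewidth of $\cA_n$. Given a setting of $\cA_n$ with blocks from $\cF$, consider the tasks of computing $\per(A)$ and of sampling with multiplicative error.
\begin{enumerate}
\item If $k_n\le(\log n)^{O(1)}$, both tasks can be performed in quasi-polynomial time, given $\cA_n$.
\item Otherwise, under (H), neither task has circuits of quasi-polynomial size.
\item Suppose that $k_n\ge n^{\Omega(1)}$ and that $\cA_n$ can be constructed in time $n^{O(1)}$. Then computing $\per(A)$ is \#P-hard under zero-error randomized reductions. Moreover, a polynomial time sampler would imply $\mathrm{P}^{\#\mathrm{P}}\subseteq\mathrm{BPP}^{\mathrm{NP}}$, and hence a collapse of the polynomial hierarchy. This part does not use (H).
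\end{enumerate}
\end{cor}

\begin{proof}
Part 1 is Lemma~\ref{lem:upper}.

For part 2, suppose that one of the tasks has circuits of size $2^{O((\log n)^a)}$, where $a\ge1$. Put $m=\lceil(\log n)^{2a/\eta}\rceil$. Since $k_n$ is not bounded by any power of $\log n$, Theorem~\ref{thm:main} applies to this $m$ for infinitely many $n$. For each such $n$, fix $\omega$ and $H$. The map from $M$ to the setting then has circuits of size $n^{O(1)}$. Now $\per(M)\ne0$ holds exactly when $\per(A)\ne0$, and also exactly when the sampler outputs $\hat1$ for some choice of its random bits. In either case we obtain a nondeterministic circuit of size $2^{O((\log n)^a)}<2^{m^\eta}$ for this condition, contrary to (H).

For part 3, Theorem~\ref{thm:main} applies to any given $m$ with some $n=m^{O(1)}$. The first assertion follows from \cite{Valiant79}. For the second, apply Stockmeyer's approximate counting \cite{Stockmeyer85} to the sampler. This estimates $p(\hat1)=\gamma^2\per(M)^2$ within a constant factor, in randomized polynomial time with an NP oracle. Estimating the squared permanent of a rational matrix within a constant factor is \#P-hard \cite{AA13}. This remains true for entries in $\{-1,0,1\}$, since one can clear denominators and then replace integer weights by the standard gadgets that preserve the permanent \cite{BH93}. The collapse follows from Toda's theorem \cite{Toda91}.
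\end{proof}

In depth two the gates form paths and cycles in $G$, so $k\le2$ and Lemma~\ref{lem:upper} gives polynomial time algorithms. One more layer suffices for hardness.

\begin{cor}\label{cor:three}
Let the modes be the vertices of an $n\times n$ piece of the hexagonal lattice. Color its edges properly with three colors, and let each color class be a layer of gates. For this architecture of depth three, with blocks from $\cF$, computing $\per(A)$ is \#P-hard under deterministic reductions. With one photon in each input mode, there is no polynomial time sampler for all these settings unless the polynomial hierarchy collapses.
\end{cor}

\begin{proof}
For $\omega=0$ the contact graph is the lattice itself, which has an explicit grid minor of side $\Omega(n)$. Lemma~\ref{lem:encode} therefore applies with $m=\Omega(n)$, without any random choice. Conclude as in part 3 of Corollary~\ref{cor:class}.
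\end{proof}

\subsection{Blocks on adjacent modes}

For the block diagonal factorizations of \cite{TW12}, the polynomial loss in Theorem~\ref{thm:main} can be avoided if we allow general blocks.

\begin{theorem}\label{thm:line}
There is a constant $\kappa_2>0$ such that the following holds. Suppose that every gate of $\cA$ acts on two adjacent modes, and let $2\le m\le\kappa_2k$. For every $M\in M_{m\times m}(\C)$, there is a setting with complex blocks for which $A$ equals $M\oplus I$ up to permutations of the rows and columns. In particular $\per(A)=\per(M)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:linked} there is an $a$ such that $\lambda=\lambda(\{1,\ldots,a\},\{a+1,\ldots,N\})$ is $\Omega(k)$. Let $q$ be the largest number of edge-disjoint directed paths from the inputs of modes $\le a$ to the outputs of modes $>a$. By Menger's theorem, some vertex set $U$ contains all these inputs and none of these outputs, and has exactly $q$ outgoing wires. Suppose that $U$ contains $a+d_1$ inputs and $a-d_2$ outputs. Gates have equal indegree and outdegree, so $q-d_1-d_2$ wires enter $U$. Removing the $d_1$ extra inputs from $U$ shows that $\lambda\le2q$.

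Extend the $q$ paths to a routing. It carries $q$ tokens from the left part to the right part, and therefore $q$ tokens the other way. Freeze every gate except those at which two of these $2q$ tokens meet. Frozen gates preserve the relative order of the chosen tokens. Up to permutations and a direct summand $I$, we are left with an architecture on $2q$ positions with gates on adjacent positions. Label the rightward tokens $1$ and the leftward tokens $0$. The routing turns the word $1^q0^q$ into $0^q1^q$.

For $1\le i,j\le q$, let $g(i,j)$ be the first gate after which the $i$th $1$ from the right has $j$ zeros to its left. It acts on positions $q-i+j$ and $q-i+j+1$, and it comes after $g(i-1,j)$ and $g(i,j-1)$. Set all other remaining gates to the identity. If $g(i,j)$ and $g(i',j')$ share a position, then $(i,j)$ and $(i',j')$ are comparable coordinatewise. So the product is unchanged if we arrange these gates in lexicographic order.

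For fixed $i$, the gates $g(i,j)$ form a sweep from left to right. If $m\le q/3$, each of the first $2m$ sweeps includes all adjacent pairs among the positions $q,\ldots,q+m-1$. We use only these gates. As in the decomposition of Reck et al.\ \cite{RZBB94}, every invertible $m\times m$ matrix $V$ is a product of $m-1$ such sweeps. Indeed, a sweep $W$ with invertible blocks can send the row vector $e_mV^{-1}$ to $e_m$, by clearing its entries from left to right. Then $W^{-1}V$ has last row $e_m$.

To finish this induction we need $W^{-1}V$ to be block diagonal, which holds if $V$ and the blocks of $W$ are unitary. We therefore apply the argument to unitary $V$ only, where unitary blocks can clear the entries. Write $M=V_1\Sigma V_2$ by the singular value decomposition, use $m-1$ sweeps for each of $V_1$ and $V_2$, and absorb the diagonal matrix $\Sigma$ into the blocks of the first sweep of $V_2$. The proof thus uses the sweep decomposition for unitary matrices only, and we claim it only for them.
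\end{proof}

On a line, then, every architecture of treewidth $k$ contains all permanents of order $\Omega(k)$, while Lemma~\ref{lem:upper} evaluates it at a cost of $2^{O(k\log N)}S^{O(1)}$.

\section{Conclusions}

We have shown that every pattern of $2\times2$ blocks with treewidth $k$ encodes general permanents of order $(k/\log N)^{\Omega(1)}$, even when the blocks are real orthogonal. Under hypothesis (H), tensor network contraction is therefore optimal for every architecture of polynomial size, up to a polynomial in the exponent. The same encoding shows that three layers of beam splitters suffice for the hardness of boson sampling with multiplicative error, unless the polynomial hierarchy collapses.

The exponent $\delta$ that we obtain is small, mainly because of the grid minor theorem. It would be interesting to know whether a bound close to the linear one of Theorem~\ref{thm:line} holds for all architectures. Our encoding also relies on outcomes of exponentially small probability. Which architectures remain hard to sample within a constant total variation distance is a separate question, and it is open.

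\end{document}
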